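# Estimating and Sampling Locally Expanding Graphs with Intersecting Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler that cannot draw random vertices has two standard ways to obtain a uniform edge: run a random walk until it mixes, or read the whole graph. If the bottlenecks of the graph have $w$ edges, these can cost about $|E|^2/w^2$ steps and $|E|$ queries, respectively. We show that dependent random walkers beat both when the graph expands locally.

Suppose that every vertex set $S$ with at most half of the volume has at least $\alpha\min\{\mathrm{vol}(S)^{3/4},w\}$ outgoing edges, where $w\le(|E|/2)^{3/4}$. Suppose also that $\alpha$, $w$ and a bound $N\ge|E|$ are known. Our method, *Mesh Sampling*, starts at any vertex and with high probability stops after $O(\alpha^{-8}|E|\,w^{-2/3}\log^7N)$ steps. It then produces independent, almost uniform edges in $O(w^{2/3}\log N)$ expected steps each, and it estimates $|E|$.

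For small constant $\alpha$ we prove that every crawler needs $|E|/w^{2/3}$ queries for either task in the worst case, up to polylogarithmic factors. In particular, no crawler attains the speed of a lifted Markov chain on all graphs.

## 1. Introduction

Many networks can be measured only by moving from a known vertex to its neighbors. The usual tool is a random walk (RW), which samples edges uniformly once it is in steady state. In a loosely connected graph it takes a long time to get there.

Ribeiro and Towsley [1] attacked this problem with *dependent* walkers. Their Frontier Sampling (FS) starts $m$ walkers at uniform vertices and coordinates which one moves next. It relies on those uniform vertices to spread the walkers over the graph. They point out that it is unclear how to start independent walkers in steady state efficiently. They also leave open whether lifting [2] can be used in network measurement. Lifting can reduce the mixing time to roughly its square root, but the construction needs the whole graph.

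Both remarks lead to one question.

*Starting from a single vertex of an unknown graph, how much sooner than a random walk can dependent walkers reach steady state, without reading the whole graph?*

### Contributions

We answer this question, up to polylogarithmic factors, for graphs in which small sets expand and large sets are separated by at least $w$ edges. We call these graphs *wide* (Section 2). For a small constant expansion parameter and known $w\le(|E|/2)^{3/4}$, the worst-case cost is $|E|/w^{2/3}$.

1. **Upper bound (Theorems 5.2 and 5.3).** Mesh Sampling (MS) launches short walks through the edges visited by earlier walks, and discards some of them by a simple rule. With high probability the walks that remain include a family of independent steady state walks spread over the entire graph. This gives almost uniform edges and an estimate of $|E|$.

2. **Lower bound (Theorem 6.1).** No crawler improves the exponent $2/3$, whatever its memory and computing power. The proof bounds all that a crawler can learn about its position from the cycles that it finds or fails to find.

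For $w=\sqrt{|E|}$, a random walk may need nearly $|E|$ steps to mix, whereas MS needs about $|E|^{2/3}$. We know of no earlier crawler with a sublinear guarantee in this case.

The upper bound uses the expansion of small sets, and we do not prove it from a conductance bound alone. The results are asymptotic, and we report no simulations.

### Outline

Section 2 fixes the model and Section 3 compares the costs of the methods. Section 4 proves the facts that we need about a single walk. Section 5 presents MS and Section 6 the lower bound. Sections 7 and 8 cover earlier work and open problems. One lemma is proved in the Appendix.

## 2. Definitions

Let $G=(V,E)$ be a finite, connected, undirected simple graph. As in [1], $E$ contains both orientations of each edge. Thus $|E|=\mathrm{vol}(V)$, where $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$. Let $\partial S$ be the set of edges from $S$ to $V\setminus S$.

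For $0<\alpha\le1$ and $w\ge1$, the graph is **$(\alpha,w)$-wide** if
$$
|\partial S|\ \ge\ \alpha\min\{\mathrm{vol}(S)^{3/4},\,w\}\qquad\text{whenever }\mathrm{vol}(S)\le|E|/2. \tag{1}
$$
Small sets must therefore expand about as well as in a four-dimensional grid, while large sets need only $\alpha w$ outgoing edges. The graph is **strongly** $(\alpha,w)$-wide if (1) holds with $\mathrm{vol}(S)$ in place of $\mathrm{vol}(S)^{3/4}$.

A *crawler* is a randomized algorithm that is given one vertex. A query to a vertex returns its list of neighbors. The crawler may query or output only vertices that it has already seen. Its *budget* $B$ is the number of queries. A random walk step costs at most one query.

The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors.

## 3. Walking v.s. reading the graph

Let $\alpha$ be a small constant and $w\le(|E|/2)^{3/4}$. A wide graph has conductance $\Omega(w/|E|)$. By Cheeger's inequality, a lazy RW mixes in $\tilde O(|E|^2/w^2)$ steps. Section 6.3 shows that this many steps can be necessary. The table omits polylogarithmic factors.

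| Method | Cost | $w=\lvert E\rvert^{1/2}$ | $w=\lvert E\rvert^{3/5}$ |
|---|---|---|---|
| Reading the graph | $\lvert E\rvert$ | $\lvert E\rvert$ | $\lvert E\rvert$ |
| RW | $\lvert E\rvert^2/w^2$ | $\lvert E\rvert$ | $\lvert E\rvert^{4/5}$ |
| MS (optimal among crawlers) | $\lvert E\rvert/w^{2/3}$ | $\lvert E\rvert^{2/3}$ | $\lvert E\rvert^{3/5}$ |
| Lifting, with $G$ known [2] | $\lvert E\rvert/w$ | $\lvert E\rvert^{1/2}$ | $\lvert E\rvert^{2/5}$ |

The following heuristic explains the exponent. Picture $G$ as a long tube with cross-section $w$. A walk of $L$ steps travels a distance $\sqrt L$, so it lies in a region of volume $w\sqrt L$. Two such walks in the same region are likely to intersect once $L^2\approx w\sqrt L$, that is, once $L\approx w^{2/3}$. An intersection tells the crawler that the region has been visited. Keeping a few walks in each region costs about $L\cdot|E|/(w\sqrt L)=|E|/w^{2/3}$.

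## 4. Random walks on wide graphs

In Sections 4 and 5, $G$ is $(\alpha,w)$-wide, $w\le(|E|/2)^{3/4}$, and $|E|\le N$. We may assume that $\alpha\ge1/N$, since every connected graph with $|E|\le N$ is $(1/N,w)$-wide. Put
$$
L=\lfloor w^{2/3}\rfloor,\quad \beta=\alpha/8,\quad \lambda=\lceil C_1\alpha^{-4}\log N\rceil,\quad k=\lceil C_2\log N\rceil,\quad T=kL,\quad \delta=N^{-3}.
$$
Here $C_1$ is a large absolute constant and $C_2$ is large in terms of $C_1$. In particular $L^2\le|E|/2$ and $\lambda\ge\beta^{-4}$.

Our walkers live on $E$. A walker at an edge with tail $u$ stays at $u$ with probability $1/2$, and otherwise moves to a uniform neighbor. It then picks a uniform outgoing edge of the resulting vertex. For edges $x,y$ with tails $u,v$, the transition probability is
$$
P(x,y)=\frac{\mathbf 1(u=v)}{2\deg(u)}+\frac{\mathbf 1((u,v)\in E)}{2\deg(u)\deg(v)} .
$$
The matrix $P$ is symmetric. It is also positive semidefinite: if $\bar f(u)$ is the mean of $f$ over the edges leaving $u$, then
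$$
\langle f,Pf\rangle=\tfrac14\sum_{(u,v)\in E}\bigl(\bar f(u)+\bar f(v)\bigr)^2 .
$$
Inner products and norms use counting measure. We write
$$
\mathcal E(f)=\langle f,(I-P)f\rangle=\sum_{\{x,y\}}P(x,y)\bigl(f(x)-f(y)\bigr)^2 .
$$
A path $\gamma=(\gamma_0,\dots,\gamma_t)$ has weight $\nu_t(\gamma)=\prod_{i<t}P(\gamma_i,\gamma_{i+1})$. Thus $\nu_t/|E|$ is the law of a $t$-step walk in steady state. Reversing a path does not change its weight.

### 4.1 Cuts and returns

**Lemma 4.1.** *For every $U\subseteq E$,*
$$
P(U,U^c):=\sum_{x\in U,\,y\notin U}P(x,y)\ \ge\ \beta\min\{|U|,|U^c|,L^2\}^{3/4}.
$$

*Proof.* Let $\theta_v$ be the fraction of the edges leaving $v$ that lie in $U$. Put $S=\{v:\theta_v>1/2\}$ and $r=\sum_v\deg(v)\min\{\theta_v,1-\theta_v\}$. Then
$$
P(U,U^c)=\tfrac12\sum_v\deg(v)\theta_v(1-\theta_v)+\tfrac12\sum_{(u,v)\in E}\theta_u(1-\theta_v)\ \ge\ \frac r4+\frac{|\partial S|}8 .
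$$
Let $s=\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}$. By (1), $|\partial S|\ge\alpha\min\{s,L^2\}^{3/4}$. Since $r$ is an integer, $r\ge r^{3/4}$. Finally $\min\{|U|,|U^c|\}\le s+r$, and the function $t\mapsto t^{3/4}$ is subadditive. ∎

The next lemma is the standard Nash inequality argument; see [3].

**Lemma 4.2.** *For all $x\in E$ and $0\le t\le2L$, we have $P^t(x,x)=O\bigl(\alpha^{-4}(t+1)^{-2}\bigr)$.*

*Proof.* Suppose that $g\ge0$ has at most $s\le L^2$ nonzero values. Apply Lemma 4.1 to the level sets of $g^2$, and then use Cauchy–Schwarz:
$$
\beta s^{-1/4}\|g\|^2\le\sum_{\{y,z\}}P(y,z)\,|g(y)^2-g(z)^2|\le\sqrt{2\mathcal E(g)}\,\|g\| .
$$
Hence $\mathcal E(g)\ge\frac12\beta^2s^{-1/2}\|g\|^2$.

Now let $f=P^t(x,\cdot)$ and $a_t=\|f\|^2=P^{2t}(x,x)$. Suppose that $a_t\ge4/L^2$. The function $g=(f-a_t/4)_+$ has at most $4/a_t$ nonzero values, and $\|g\|^2\ge a_t/2$. Since the eigenvalues of $P$ lie in $[0,1]$,
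$$
a_t-a_{t+1}=\langle f,(I-P^2)f\rangle\ge\mathcal E(f)\ge\mathcal E(g)\ge\beta^2a_t^{3/2}/8 .
$$
By convexity, $a_{t+1}^{-1/2}\ge a_t^{-1/2}+\beta^2/16$. It follows that $a_t\le\max\{(1+\beta^2t/16)^{-2},\,4/L^2\}$ for all $t$. To finish, use $P^t(x,x)\le a_{\lfloor t/2\rfloor}$. ∎

### 4.2 Intersections

For $Y\subseteq E$ define
$$
\mathrm{reach}(Y)=\nu_{L-1}\{\gamma:\gamma\text{ meets }Y\}=\sum_{x\in E}\Pr\nolimits_x[\text{one of the first }L\text{ states is in }Y].
$$
Call $Y$ **thick** if $\mathrm{reach}(Y)\ge L^2/\lambda$. Call $Y$ **dense** if, from every $x\in E$, a $T$-step walk meets $Y$ with probability at least $1-\delta$. Both properties pass to supersets.

**Lemma 4.3.** *From any starting edge, the set visited by a $T$-step walk is thick with probability at least $1-2^{-k}$.*

*Proof.* Let $X_0,\dots,X_{L-1}$ be the first $L$ states. For a path $\gamma$ with $L$ states, let $I(\gamma)$ count the pairs $(i,j)$ with $X_i=\gamma_j$. Then
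$$
\int I\,d\nu_{L-1}=L^2,\qquad \int I^2\,d\nu_{L-1}=\sum_{i,i',j,j'<L}P^{|j-j'|}(X_i,X_{i'}).
$$
By the symmetry of $P$, we have $\mathbb E\,P^s(X_i,X_{i+t})=\mathbb E\,P^{s+t}(X_i,X_i)$. Lemma 4.2 and the choice of $C_1$ give
$$
\mathbb E\int I^2\,d\nu_{L-1}\le4L^2\sum_{s,t<L}\max_xP^{s+t}(x,x)\le\lambda L^2/2 .
$$
So $\int I^2\,d\nu_{L-1}\le\lambda L^2$ with probability at least $1/2$. In that case Cauchy–Schwarz gives $\nu_{L-1}(I>0)\ge L^2/\lambda$.

By the Markov property, each of $k$ consecutive blocks of $L$ states is thick with conditional probability at least $1/2$, given the earlier blocks. ∎

### 4.3 Crossing a bottleneck

**Lemma 4.4.** *If $Y_1$ and $Y_2$ are thick and $Y_1\cup Y_2$ is dense, then*
$$
\nu_{4T}\{\gamma:\gamma\text{ meets both }Y_1\text{ and }Y_2\}\ \ge\ \frac{L^2}{500\lambda}.
$$

*Proof.* Let $p_i(x)$ be the probability that a $2T$-step walk from $x$ meets $Y_i$. Splitting a path at its midpoint shows that the left side is at least $\sum_xp_1(x)p_2(x)$.

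Let $U$ be the set of edges from which a $T$-step walk meets $Y_1$ with probability at least $1/4$. By density, a $T$-step walk from any edge of $U^c$ meets $Y_2$ with probability at least $1/4$.

Put $z=L^2/(2\lambda)$. If $|U|<z$, then
$$
\sum_xp_1(x)p_2(x)\ge\tfrac14\sum_{x\notin U}p_1(x)\ge\tfrac14\bigl(\mathrm{reach}(Y_1)-|U|\bigr)\ge z/4,
$$
which is enough. The case $|U^c|<z$ is symmetric.

Now assume that $|U|,|U^c|\ge z$. Let $f=P^L\mathbf 1_U$ and $\sigma=\sum_xf(x)(1-f(x))$. Then $p_1\ge f/4$ and $p_2\ge(1-f)/4$. It suffices to prove that $\sigma\ge L^2/(26\lambda)$, so we may assume that $\sigma<z/6$.

We have $\sigma=\langle\mathbf 1_U,(I-P^{2L})\mathbf 1_U\rangle$. Also $2L\,\theta^{2L}(1-\theta)\le1-\theta^{2L}$ for $\theta\in[0,1]$. The spectral theorem therefore gives
$$
\mathcal E(f)\le\frac{\sigma}{2L}. \tag{2}
$$

The sum of $f$ is $|U|\ge z$, and the values below $2/3$ contribute at most $3\sigma$ to it. Hence $|\{f\ge2/3\}|\ge z/2$. Likewise $|\{f\le1/3\}|\ge z/2$. Let $\tilde f$ be $f$ truncated to $[1/3,2/3]$. Integrating Lemma 4.1 over the level sets of $\tilde f$ gives
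$$
\frac\beta3\Bigl(\frac z2\Bigr)^{3/4}\le\sum_{\{x,y\}}P(x,y)\,|\tilde f(x)-\tilde f(y)| . \tag{3}
$$

We bound the right side of (3) in two parts.

- The set $\{1/3<f<2/3\}$ has at most $9\sigma/2$ elements. By Cauchy–Schwarz, the pairs that meet it contribute at most $\sqrt{9\sigma\mathcal E(f)/2}$.
- Every other pair with a nonzero term has $|f(x)-f(y)|\ge1/3$. These pairs contribute at most $3\mathcal E(f)$.

By (2), the total is at most $3\sigma/\sqrt L$. Since $\beta\ge\lambda^{-1/4}$, we obtain
$$
\sigma\ge\frac{\beta L^2}{9(4\lambda)^{3/4}}\ge\frac{L^2}{26\lambda}. \qquad ∎
$$

## 5. Mesh Sampling (MS)

MS maintains a set $A$ of visited edges, called the *mesh*, and a set $F\subseteq A$ of finished edges. Each edge of the mesh gets one turn to propose new walks through itself. Put $R=4T$ and $\rho=501\lambda k/L^2$.

> **Algorithm 1: Mesh Sampling.**
>
> 1. Walk $T$ steps from an edge leaving the given vertex. Let $A$ be the set of visited edges, and let $F=\emptyset$.
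> 2. While $A\ne F$, take the oldest $x\in A\setminus F$. Repeat steps (a)–(c) a Poisson number of times, with mean $\rho(R+1)$. Then add $x$ to $F$.
>    - (a) Choose $j\in\{0,\dots,R\}$ uniformly.
>    - (b) Run two independent walks from $x$, of $j$ and $R-j$ steps. Reverse the first and join it to the second. This gives a path $\gamma$ with $\gamma_j=x$.
>    - (c) If $\gamma$ avoids $F$ and first visits $x$ at time $j$, *keep* $\gamma$ and add its states to $A$.
> 3. Return $A$.

### Mesh Sampling: a cluster of steady state walks

Let $\omega$ be a Poisson process of $R$-step paths with intensity $\rho\nu_R$. Equivalently, $\omega$ consists of a Poisson number of independent steady state walks, with mean $\rho|E|$. Two paths are *adjacent* if they share a state.

**Lemma 5.1.** *Algorithm 1 can be coupled with a copy of $\omega$ that is independent of the initial walk. Under this coupling, the kept paths are exactly the paths of $\omega$ joined to the initial walk by a chain of adjacent paths.*

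*Proof.* Consider the turn of $x$. By the symmetry of $P$, each pair $(j,\gamma)$ with $\gamma_j=x$ is proposed a Poisson number of times with mean $\rho\nu_R(\gamma)$. These numbers are independent.

A path that contains $x$ and avoids $F$ is kept for exactly one value of $j$. So the paths kept in this turn form a Poisson process with intensity $\rho\nu_R$ on
$$
\{\gamma:\ x\in\gamma,\ \gamma\cap F=\emptyset\}.
$$
This set is determined by the past, and it is disjoint from the corresponding sets of all earlier turns. The multiplicities of distinct paths in $\omega$ are independent. We may therefore generate each turn by revealing $\omega$ on this set. The algorithm stops when every path of $\omega$ that meets $A$ has been revealed. ∎

**Theorem 5.2.** *Let $G$ be $(\alpha,w)$-wide, with $w\le(|E|/2)^{3/4}$ and $|E|\le N$. Run MS with the parameters $\alpha,w,N$ from any vertex. With probability at least $1-N^{-2}$:*

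*(I) MS stops after $O\bigl(\alpha^{-8}\,|E|\,w^{-2/3}\log^7N\bigr)$ steps, and*

*(II) the mesh $A$ is dense.*

*Proof.* (I) We have $\rho|E|\ge1000\lambda k$. So $|\omega|\le2\rho|E|$ except with probability $e^{-\Omega(k)}$. In that case Lemma 5.1 gives $|A|\le3\rho|E|(R+1)$.

The number of proposals in this many turns is dominated by a Poisson variable whose mean is $\Theta(\rho^2R^2|E|)$ and at least $k$. It is at most twice this mean, except with probability $e^{-\Omega(k)}$. Each proposal costs $R$ steps. The total is
$$
O(\rho^2R^3|E|)=O(\lambda^2k^5|E|/L),
$$
which is the stated bound.

(II) Split $\omega$ into independent Poisson processes $\omega_0,\omega_1,\dots,\omega_k$. The first has intensity $(\lambda k/L^2)\nu_R$. Each of the others has intensity $(500\lambda/L^2)\nu_R$. Let $A_0$ be the set of states on the paths of $\omega_0$.

*The set $A_0$ is dense.* The paths of $\omega_0$ that meet a fixed thick set have total intensity at least $k$. So $A_0$ misses that set with probability at most $e^{-k}$. By Lemma 4.3, an independent $T$-step walk from any $x$ misses $A_0$ with probability at most $2^{1-k}$, averaged over $\omega_0$. Markov's inequality and a union bound over $x$ show that $A_0$ is dense, except with probability $2^{1-k}N/\delta$.

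*Every path of $\omega_0$ is thick.* By Lemma 4.3, the expected number of exceptions is at most $\lambda kN2^{-k}$.

*The paths of $\omega_0$ are all joined in $\omega$.* Fix $\omega_0$ with the two properties above. Group its paths into classes according to connectivity in $\omega_0\cup\dots\cup\omega_i$. Let $n_i$ be the number of classes.

Suppose that $n_i\ge2$. Take one class, let $Y_1$ be the set of states on its paths, and let $Y_2=A_0\setminus Y_1$. Both sets contain a path of $\omega_0$, so both are thick. By Lemma 4.4, some path of $\omega_{i+1}$ meets both with probability at least $1-1/e>1/2$.

Each class thus merges with another with probability at least $1/2$. The classes that merge are at least halved in number. Hence $\mathbb E[n_{i+1}-1]\le\frac34\mathbb E[n_i-1]$. Averaging over $\omega_0$, the probability that the two properties hold and $n_k>1$ is at most $\lambda kN(3/4)^k$.

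Finally, if $A_0$ is dense, the initial walk meets it with probability at least $1-\delta$. When all these events occur, Lemma 5.1 gives $A\supseteq A_0$, so $A$ is dense. Since $\alpha\ge1/N$, the failure probabilities sum to at most $N^{-2}$ for large $C_2$. ∎

### 5.1 Estimators

Given a dense set $A$, a *trial* proceeds as follows. Choose $x\in A$ and $j\in\{0,\dots,T\}$ uniformly, and walk $j$ steps from $x$. Abandon the trial as soon as a step lands in $A$. Otherwise output the final state, which is $x$ when $j=0$. A *sample* is the output of the first successful trial.

**Theorem 5.3.** *Fix a dense set $A$.*

*(I) Samples are independent, and each edge is returned with probability $(1\pm2N^{-3})/|E|$.*

*(II) A sample costs at most $T+1=O(w^{2/3}\log N)$ expected steps.*

*(III) For $1/N\le\varepsilon<1$, a total of $O(\varepsilon^{-2})$ samples gives an estimate in $(1\pm\varepsilon)|E|$ with probability at least $0.99$.*

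*Proof.* Reversing the walk shows that a trial outputs $y$ with probability
$$
\frac1{|A|(T+1)}\sum_{j=0}^T\Pr\nolimits_y[\text{the first visit to }A\text{ is at time }j].
$$
By density the sum lies in $[1-\delta,1]$. This proves (I). It also shows that the success probability $p$ of a trial satisfies
$$
(1-\delta)|E|\le|A|(T+1)p\le|E|. \tag{4}
$$

Let $s_i$ be the probability that steps $1,\dots,i$ avoid $A$ when the start is uniform in $A$. A trial takes at most $\sum_{i<T}s_i\le(T+1)p$ expected steps. Wald's identity gives (II).

Let $\tau$ be the number of trials used to obtain $r$ samples. Then $p\tau/r$ has mean $1$ and variance at most $1/r$. By (4) and Chebyshev's inequality, the estimator $|A|(T+1)r/\tau$ satisfies (III). ∎

To obtain an almost uniform vertex, accept the tail $v$ of a sample with probability $1/\deg(v)$. This takes $O(|E|/|V|)$ samples in expectation.

## 6. A lower bound for all crawlers

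**Theorem 6.1.** *There is an absolute constant $C$ such that the following holds as $M\to\infty$, uniformly for $1\le w\le M$. There are random graphs $G_1\subset G_2$ with a common root, and a random set $W\subset V(G_1)$, with these properties.*

*(I) With probability $1-o(1)$, both graphs are strongly $(1/960,w)$-wide, have maximum degree $O(\log M)$, and have between $M$ and $M\log^CM$ edges. Moreover, $\mathrm{vol}(W)=o(|E(G_1)|)$ and $|E(G_1)|=o(|E(G_2)|)$.*

*(II) Let any crawler start at the root with budget*
$$
B\le\frac1{\log^CM}\,\min\Bigl\{\frac{M^2}{w^2},\ \frac M{w^{2/3}}\Bigr\}.
$$
*With probability $1-o(1)$, it sees only vertices of $W$ and receives the same answers on $G_1$ and $G_2$.*

By averaging, each such crawler has a fixed graph in this class on which its output is at total variation distance $1-o(1)$ from a uniform edge. It also cannot estimate $|E|$ within a constant factor with probability $2/3$ on every graph in the class.

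### 6.1 The graphs

Put $D=\lceil C_0\log M\rceil$ with $C_0$ large, $b=\max\{w,10D^2\}$, and $\Lambda=\lceil M/b\rceil$.

Take a Poisson process of intensity $b$ on $\mathbb R$, and add a root $o$ at $0$. These points are the vertices, and $h_u$ denotes the position of $u$. Independently for each pair $u,v$, place a Poisson number of edges with mean $p(h_u-h_v)$, where
$$
p(z)=(D/b)\,e^{-z^2/2}.
$$
Call this infinite multigraph $G_\infty$.

Let $G_1$ and $G_2$ be the simple graphs that it induces on $[-D\Lambda,D\Lambda]$ and $[-D^2\Lambda,D^2\Lambda]$. Let $W$ be the set of vertices in $[-\Lambda,\Lambda]$. Vertices receive distinct random names, independent of everything else, and neighbor lists are sorted by name. The positions are hidden from the crawler.

*Proof of Theorem 6.1(I).* Split $[-D^2\Lambda,D^2\Lambda]$ into cells of unit length. The number of neighbors of a vertex in $G_\infty$ is Poisson with mean below $3D$. Poisson tail bounds and a first moment bound show that, with probability $1-o(1)$:

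- every cell has between $b/2$ and $2b$ vertices;
- every vertex in these cells has at most $8D$ neighbors in $G_\infty$;
- every edge at such a vertex has length at most $D$.

Fix positions with the first property, and consider either graph. Let $H$ join all pairs of its vertices that lie in the same cell or in adjacent cells. Let $S$ be a nonempty proper vertex set.

If $S$ fills at most half of every cell, then $|\partial_HS|\ge|S|b/4$. If it fills more than half of every cell, then $|\partial_HS|\ge|S^c|b/4$. Otherwise two adjacent cells are of different types, and $|\partial_HS|\ge(b/4)^2$. In all cases
$$
|\partial_HS|\ge\frac b4\min\{|S|,|S^c|,b/4\}.
$$

The edges of $H$ are present independently, each with probability at least $D/(15b)$. Every cut therefore has expected size at least $D/60$. Karger's sampling theorem [4] states that if an $n$-vertex graph has independent edges and every expected cut is at least a large constant times $\log n$, then with probability $1-O(1/n)$ every cut is at least half of its expectation. Hence, for all $S$,
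$$
|\partial S|\ge\frac D{120}\min\{|S|,|S^c|,b/4\}\ge\frac1{960}\min\{\mathrm{vol}(S),\mathrm{vol}(S^c),w\}.
$$

In particular, all degrees are $\Theta(D)$. The volumes of $W$, $G_1$ and $G_2$ are then $\Theta(MD)$, $\Theta(MD^2)$ and $\Theta(MD^3)$. ∎

### 6.2 What a crawler knows

Run the crawler on $G_\infty$. Fix its random choices, and fix the names in order of discovery. After some queries, let $K$ be the set of queried vertices and $Z\supseteq K$ the set of seen vertices.

The *transcript* records the queries and the edge multiplicity of every pair in $Z$ that meets $K$. For the analysis we add more information. Each pair $u,v\in K$ receives an independent Poisson number of *hints* with mean $q(h_u-h_v)$, where
$$
q(z)=(2D^2/b)\,e^{-z^2/4}.
$$
The hints make the term $I_\times$ below nonnegative.

Put $\kappa=p+q$ and $\eta=10D^2/b\le1$. Both $\int\kappa$ and $\max\kappa$ are at most $\eta$.

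**Lemma 6.2.** *Given the transcript and the hints, the positions $(h_u)_{u\in Z\setminus\{o\}}$ have a density proportional to $\exp(-\frac12\mathcal Q(h,h)-I(h))$, where $h_o=0$ and the following hold.*

*(I) $\mathcal Q(f,g)=\sum_{\{u,v\}}c_{uv}(f_u-f_v)(g_u-g_v)$, with $c_{uv}\ge0$ for all pairs and $c_{uv}\ge1$ on a spanning tree of $Z$.*

*(II) For every partition of $Z$ into blocks, $I=I_0+I_\times$. The term $I_0$ is unchanged when each block is translated separately, and*
$$
0\le I_\times(h)\le\sum_{\{u,v\}\text{ in different blocks}}\kappa(h_u-h_v).
$$

*Proof.* Order the vertices discovered by the same query uniformly at random. At most one ordered tuple of points then realizes a given transcript, and the ordering contributes a factor that does not depend on $h$.

By the multivariate Mecke formula [5, Theorem 4.4], the density is proportional to a product of two factors. The first is the product of the Poisson probabilities of all recorded counts. The second is the probability $e^{-\Phi_K(h)}$ that no other point is adjacent to $K$, where
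$$
\Phi_K(h)=b\int\Bigl(1-e^{-\sum_{u\in K}p(z-h_u)}\Bigr)dz .
$$
This gives the stated form. The coefficient $c_{uv}$ is the number of recorded edges plus half the number of hints, and
$$
I(h)=\sum_{\{u,v\}\text{ meeting }K}p(h_u-h_v)+\sum_{\{u,v\}\subseteq K}q(h_u-h_v)+\Phi_K(h).
$$
The edges by which vertices were discovered form the spanning tree in (I).

For (II), let $K_1,K_2,\dots$ be the parts of $K$ in the blocks. For numbers $y_i\in[0,1]$,
$$
0\le\sum_iy_i-\Bigl(1-\prod_i(1-y_i)\Bigr)\le\sum_{i<j}y_iy_j .
$$
Apply this with $y_i=1-\exp(-\sum_{u\in K_i}p(z-h_u))$, and integrate. We have $y_i\le\sum_{u\in K_i}p(z-h_u)$ and
$$
b\int p(z-h_u)\,p(z-h_v)\,dz=\frac{\sqrt\pi D^2}b\,e^{-(h_u-h_v)^2/4}\le q(h_u-h_v).
$$
So $\sum_i\Phi_{K_i}-\Phi_K$ lies between $0$ and the sum of $q$ over the pairs of $K$ in different blocks. Take $I_0$ to be $\sum_i\Phi_{K_i}$ plus the pair terms within blocks. ∎

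The cycles that the crawler finds enter through $\mathcal Q$. The cycles that it fails to find enter through $I$, which pushes the explored vertices apart. The next lemma bounds this effect for every shape of the explored graph.

**Lemma 6.3.** *Consider a density as in Lemma 6.2, with $n=|Z|$. Let $\ell\ge\lceil\log_2n\rceil+1$ be an integer. Then for every $v\in Z$,*
$$
\Pr\Bigl[\,|h_v|\ge44\ell^3\bigl(\sqrt n+n\eta^{1/3}\bigr)\Bigr]\le8\ell^2e^{-30\ell^2}.
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 6.1(II).* The case $B=0$ is trivial, so let $B\ge1$. Put $n_0=1+8DB$ and $\ell=\lceil2\log_2M\rceil+1$. We have $\eta\le10D^2/w$ and $\Lambda\ge M/(10D^2w)$. For large $C$, the bound on $B$ therefore implies
$$
44\ell^3\bigl(\sqrt{n_0}+n_0\eta^{1/3}\bigr)\le\Lambda .
$$

For each $i\le B$, apply Lemma 6.3 to the transcript after $i$ queries, whenever that transcript has $|Z|\le n_0$. Take a union bound over $i$ and $v$. With probability $1-o(1)$, we have $Z\subseteq W$ at every time at which $|Z|\le n_0$.

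Also with probability $1-o(1)$, every vertex of $W$ has at most $8D$ neighbors. When both events hold, induction on $i$ gives $|Z|\le1+8Di$ and $Z\subseteq W$ for all $i\le B$. The answers on $G_\infty$, $G_1$ and $G_2$ are then identical. ∎

Combining the bounds gives the cost for every width.

**Corollary 6.4.** *Fix $\alpha\le1/960$. Consider strongly $(\alpha,w)$-wide graphs with between $M$ and $M\log^CM$ edges, where $M$ and $w\le M$ are known. The worst-case budget needed to sample an edge within total variation distance $1/4$ of uniform is*
$$
\tilde\Theta\Bigl(\min\Bigl\{\frac{M^2}{w^2},\ \frac M{w^{2/3}}\Bigr\}\Bigr).
$$
*For $w\le(M/2)^{3/4}$, the same holds for $(\alpha,w)$-wide graphs. In this range it also holds for estimating $|E|$ within a factor $2$ with probability $2/3$.*

*Proof.* The lower bounds follow from Theorem 6.1. For $w\le(M/2)^{3/4}$, use Theorems 5.2 and 5.3, stopping the run at a large constant times its stated cost. For larger $w$, the minimum is $\Theta(M^2/w^2)$. A strongly wide graph has conductance $\Omega(w/|E|)$, so a lazy RW attains this bound. ∎

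### 6.3 MS v.s. scheduled walkers

MS gains by deciding where walks start and which walks are kept. Deciding only which walker moves next, as FS does, is not enough when there are no uniform starting vertices.

**Proposition 6.5.** *Start any number of simple random walkers at the root of $G_1$, and let any rule choose which walker moves next. With probability $1-o(1)$, they take $\tilde\Omega(M^2/w^2)$ steps in total before one of them leaves $W$.*

*Proof.* Assume the events of Section 6.1. Every vertex outside $W$ is then at graph distance at least $\Lambda/D$ from the root. By the Varopoulos–Carne bound [6, Theorem 13.4], a walker is at $v$ after $t$ of its own steps with probability at most
$$
2\sqrt{\deg(v)/\deg(o)}\;e^{-\mathrm{dist}(o,v)^2/(2t)}.
$$
In $B$ steps at most $B$ walkers move. Generate their trajectories in advance, in order of first move. Take a union bound over walkers, times and vertices. The result is $o(1)$ when $B\le\Lambda^2/(C'D^2\log M)$ for a large constant $C'$. ∎

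## 7. Related work

**Sampling by crawling.** Chierichetti et al. [7] analyze random walk methods for sampling uniform vertices. Chierichetti and Haddadan [8] show that, in the worst case, the cost is at least of the order of the mixing time multiplied by the average degree. Theorem 5.2 gives a class of slowly mixing graphs on which the mixing time can be beaten by a polynomial factor.

**Estimating size.** The collision estimators of [9, 10] need steady state samples. Ben-Hamou, Oliveira and Peres [11] count intersections of whole walks, which is the closest earlier use of intersections in this area. Their estimator first runs the walks for a mixing time. MS uses intersections in place of mixing.

**Other access models.** When uniform vertices are available, edges can be sampled without any mixing assumption [12, 13]. Excursions from a stored set are used for estimation by Avrachenkov, Ribeiro and Sreedharan [14]. Ben-Eliezer et al. [15] store a part of the network to make later samples cheap. Theorem 5.3 is in this spirit and rests on the classical last-exit decomposition. What is new is the construction of a dense set at the cost given in Theorem 5.2.

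**Techniques.** The process $\omega$ is a fixed-length version of the random interlacements of Sznitman [16] and their finitary form due to Bowen [17]. Lemma 4.3 is the usual second moment argument for intersections [18]. Joining landmarks by short walks over logarithmically many rounds goes back to Broder, Karlin, Raghavan and Upfal [19]. Their landmarks are placed by random access, and their algorithm is not sublinear.

The exponent $1/3$ in Lemma 6.3 is familiar from the speed of weakly self-avoiding walks in one dimension [20]. The lemma gives such a bound for the arbitrary graphs that an adaptive crawler can produce. Its proof uses a Gaussian shift, as in Cameron–Martin and Mermin–Wagner arguments.

## 8. Discussion and Future work

On locally expanding graphs with known bottleneck width, the best crawler is now determined up to polylogarithmic factors. For strongly wide graphs, a single random walk is optimal when $w$ exceeds about $|E|^{3/4}$. Below that width, intersecting walkers are optimal, and their advantage grows polynomially as $w$ decreases.

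Theorem 6.1 also answers the lifting question of [1] in the worst case. When $w=|E|^c$ with $0<c<1$, every crawler is polynomially slower than a lifted chain built with knowledge of the graph.

Two questions remain open. We do not know the optimal cost when only the conductance is bounded. In graphs that look two-dimensional at small scales, walks revisit too often for Lemma 4.3 to hold. We have also not optimized the logarithmic factors or the dependence on $\alpha$, and both would matter in practice.

## Appendix A. Proof of Lemma 6.3

We may assume that $v\ne o$. Put $x=11\ell(\sqrt n+n\eta^{1/3})$. We write $h_v$ as a sum of at most $4\ell^2$ terms of the form $\mathcal Q(h,\psi)$. We then show that each term has absolute value at least $x$ with probability at most $2e^{-30\ell^2}$.

**Step 1: voltages.** Let $g$ be the function with $g_o=0$ that satisfies $\mathcal Q(f,g)=f_v-f_o$ for all $f$. It is the voltage of a unit current from $v$ to $o$.

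By the maximum principle, we can number the vertices $1,\dots,n$ in nondecreasing order of $g$, with $o$ first and $v$ last. For $i<n$, let $r_i=g_{i+1}-g_i$, and let $e_i$ be the indicator of $\{i+1,\dots,n\}$. Then $g=\sum_ir_ie_i$ and $h_v=\mathcal Q(h,g)$.

The identity $\mathcal Q(e_i,g)=1$ expresses $1$ as a sum of nonnegative terms. One of these terms comes from an edge of the spanning tree and is at least $r_i$. Hence $0\le r_i\le1$.

Also $\mathcal Q(e_i,e_j)\ge0$ for all $i,j$. So whenever $\psi=\sum_is_ie_i$ with $0\le s_i\le r_i$,
$$
\mathcal Q(\psi,\psi)\le\mathcal Q(\psi,g)=\sum_is_i. \tag{5}
$$

**Step 2: regular index sets.** For $J\subseteq\{1,\dots,n-1\}$ and vertices $a<a'$, put $t_J(a,a')=|J\cap[a,a'-1]|$. Call a nonempty set $J$ *regular* if
$$
\sum_{a<a':\ t_J(a,a')\ge1}\frac1{t_J(a,a')}\le\frac{64\,n^2\ell^2}{|J|}. \tag{6}
$$
We claim that every nonempty $J_0\subseteq\{1,\dots,n-1\}$ has a regular subset with more than half of its elements.

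Let $n'$ be the least power of two that is at least $n$, and put $\mu=|J_0|/(2\ell n')$. Start with $J=J_0$. While some dyadic interval $\Delta\subseteq[1,n']$ has $0<|J\cap\Delta|<\mu|\Delta|$, delete $J\cap\Delta$ from $J$.

Each interval is used at most once, and the total length of all dyadic intervals is at most $\ell n'$. So fewer than $|J_0|/2$ elements are deleted. At the end, every dyadic interval $\Delta$ that meets $J$ contains at least $\mu|\Delta|$ of its elements.

For $\tau\ge1$, we now count the pairs with $1\le t_J(a,a')\le\tau$. Let $d$ be the least power of two above $\tau/\mu$, so that $d\le2\tau/\mu$. If $d>n'$, there are at most $nd$ pairs in total.

Otherwise tile $[1,n']$ by dyadic intervals of length $d$, and call a tile *occupied* if it meets $J$. An occupied tile has more than $\tau$ elements of $J$. So for a counted pair, the interval $[a,a'-1]$ meets an occupied tile but contains none. The tile that it meets must then contain $a'$ or $a-1$.

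If the tile contains $a'$, it is one of the first two occupied tiles that meet $[a,n']$. This leaves at most $2d$ choices of $a'$ for each $a$. The other case is symmetric. The count is therefore at most $4nd\le8n\tau/\mu$.

Summing over the at most $\ell$ dyadic ranges of $t_J$ bounds the left side of (6) by $16n\ell/\mu$. Since $\mu\ge|J|/(4\ell n)$, the claim follows. Applying it repeatedly splits every index set into at most $\ell$ regular sets.

**Step 3: decomposition.** Expand each $r_i$ in binary, down to the digit $2^{-2\ell}$. For each digit, split the set of indices at which it equals one into regular sets. This writes $g$ as a sum of at most $\ell(2\ell+1)+1\le4\ell^2$ functions $\psi$, all vanishing at $o$. They are of two kinds.

- *Regular terms.* Here $\psi=r\sum_{i\in J}e_i$, where $J$ is regular and $r\le r_i$ for all $i\in J$. Put $\sigma=r|J|\le n$.
- *One remainder.* All of its coefficients are at most $2^{-2\ell}\le n^{-2}$. Put $\sigma=1/n$.

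In both cases (5) gives $\mathcal Q(\psi,\psi)\le\sigma$.

**Step 4: a random shift.** Fix one such $\psi$, and let $\theta$ be uniform on $[x/(2\sigma),\,x/\sigma]$. On the event $\mathcal A=\{\mathcal Q(h,\psi)\ge x\}$,
$$
\tfrac12\mathcal Q(h-\theta\psi,h-\theta\psi)\le\tfrac12\mathcal Q(h,h)-\theta x+\tfrac12\theta^2\sigma\le\tfrac12\mathcal Q(h,h)-\frac{3x^2}{8\sigma}.
$$
Take the level sets of $\psi$ as the blocks in Lemma 6.2(II). Since $I_\times(h)\ge0$,
$$
I(h-\theta\psi)\le I(h)+I_\times(h-\theta\psi).
$$
Let $\varphi$ be the density of $h$, and put $\Gamma=\sup_h\mathbb E_\theta\,I_\times(h-\theta\psi)$. Jensen's inequality gives, for $h\in\mathcal A$,
$$
\mathbb E_\theta\,\varphi(h-\theta\psi)\ge\varphi(h)\exp\Bigl(\frac{3x^2}{8\sigma}-\Gamma\Bigr).
$$
The integral of the left side over $h$ is at most $1$. Therefore
$$
\Pr[\mathcal A]\le\exp\Bigl(\Gamma-\frac{3x^2}{8\sigma}\Bigr). \tag{7}
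$$

Consider a regular term, and a pair in different blocks with $t=t_J(a,a')\ge1$. The shifted difference of their positions is uniform on an interval of length $xt/(2|J|)$. The mean of $\kappa$ over this interval is at most $2\eta|J|/(xt)$. By (6), and because $x^3\ge1024\,\eta n^3\ell^2$,
$$
\Gamma\le\frac{128\,\eta n^2\ell^2}x\le\frac{x^2}{8n}.
$$
Since $\sigma\le n$, inequality (7) gives $\Pr[\mathcal A]\le e^{-x^2/(4n)}\le e^{-30\ell^2}$.

For the remainder, $\kappa\le1$ gives $\Gamma\le n^2/2$, while $3x^2/(8\sigma)\ge45\ell^2n^2$. So again $\Pr[\mathcal A]\le e^{-30\ell^2}$.

The same argument applies with $-\psi$ in place of $\psi$. A union bound over the terms and their signs gives $\Pr[\,|h_v|\ge4\ell^2x\,]\le8\ell^2e^{-30\ell^2}$. ∎
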